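# Local Realized Laplace Transforms and Minimax Rates for Volatility Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately the stationary density of spot variance can be estimated from an Itô semimartingale observed $n$ times per unit of time over a span $T$. The variance process is strongly mixing, its conditional mean squared increments grow at most linearly in time, and it may depend on the price in any way. Price jumps have activity index at most $r\in(0,2)$, and the density has $L^2$ smoothness $s\ge1/2$. Under moment and tail conditions, the minimax mean integrated squared error on a bounded interval $(0,B]$, $B\ge 1$, is of exact order
$$T^{-2s/(2s+1)}+n^{-s/(s+2)}+n^{-(1-r/2)\min\{1,\,4s/(2s+3)\}}.$$
For $s=1$ and $r\le12/11$, the minimax error on the whole half-line is of order $T^{-2/3}+n^{-1/3}$, whereas the known bound for regularized Laplace inversion is logarithmic. The estimator requires $s$ and a bound on the size of the model class, but not $r$. The second term of the lower bound comes from two continuous models whose volatility densities differ although their sampled prices have exactly the same law.

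KEY WORDS: High-frequency data; Identification; Jumps; Leverage effect; Minimax lower bound; Stochastic volatility.

## 1. INTRODUCTION

The logarithm of an asset price is commonly described by an Itô semimartingale
$$dX_t=\alpha_t\,dt+\sqrt{V_t}\,dW_t+dJ_t, \tag{1}$$
with drift $\alpha$, spot variance $V>0$, Brownian motion $W$, and jump part $J$. When $V$ is stationary, its density $f$ describes how often the market is calm or turbulent. Estimating $f$ is difficult because $V$ is latent, its changes depend on those of the price, and small jumps resemble diffusive moves.

Todorov and Tauchen (2012a), henceforth TT, allow for all three features. They observe $X_{i/n}$ on $[0,T]$ and apply a regularized inversion to the realized Laplace transform of Todorov and Tauchen (2012b). For a once differentiable density, their Theorem 1 bounds the mean integrated squared error (MISE) by a quantity that is at best of order $(\log\log T/\log T)^2$. They relate this rate to the optimal rate of Fan (1991) for deconvolution with supersmooth noise.

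We show that the optimal rate in this model is polynomial, and we find it. Under the assumptions of TT's MISE bound, with a continuous density and jump index below one, the MISE of our estimator is $O(T^{-2/3}+n^{-1/3})$, and this order cannot be improved uniformly. On bounded intervals we obtain matching upper and lower bounds for every smoothness $s\ge1/2$ and every jump index $r\in(0,2)$. There is no logarithmic gap and no condition linking $n$ and $T$.

The reason for the gain is simple. A Laplace transform computed from the full sample discards the order of the returns, although neighboring returns have almost the same variance. We compute the transform on blocks of about $\sqrt n$ returns, convert each value into a variance estimate, and smooth the results. Each local estimate has an error of order $n^{-1/4}$, but the first-order effect of these errors on the density estimate averages out.

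Two lines of earlier work are close to ours. Van Es, Spreij, and Van Zanten (2003), Comte and Genon-Catalot (2006), and Brenner Miguel (2022) use deconvolution in models without jumps and with $V$ independent of $W$. Their rates are logarithmic for densities of finite smoothness.

The second line plugs in local variance estimates. Christensen, Thyrsgaard, and Veliyev (2019) estimate the stationary distribution function in this way. Li, Todorov, and Tauchen (2013, Theorem 6) estimate the occupation density over a fixed span. Their bound for the effect of the local errors at bandwidth $h$ is at best $h^{-2}n^{-1/4}$, which gives the rate $n^{-s/(4s+8)}$ for $s\le1$. Our target and loss are different, but the corresponding quantities here are $h^{-2}n^{-1/2}$ and $n^{-s/(2s+4)}$. We are not aware of an earlier minimax lower bound for $f$ in model (1).

Our local estimates are of the type used by Jacod and Todorov (2014), and the second-order expansion follows the treatment of smooth functionals by Jacod and Rosenbaum (2013). The main new ingredient is a construction showing that the second-order error cannot be removed. In it, volatility reacts to squared returns in such a way that its fast fluctuations leave no trace in the law of the data.

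Section 2 contains the assumptions, the estimator, and the theorem. Section 3 concludes, and the proof is in the Appendix.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

The process (1) is defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, with $\alpha$ progressively measurable and $V$ adapted and càdlàg. Fix $r\in(0,2)$, $s\ge1/2$, and $K>0$. If $r\le1$, put $\kappa\equiv0$. If $r>1$, let $\kappa$ be a fixed bounded function with compact support and $\kappa(x)=x$ near zero.

**Assumption A.** The following hold for all $u\ge t\ge0$.

A1. $\mathbb E\alpha_t^2+\mathbb EV_t^2\le K$.

A2. $J_t=\int_0^t\!\int\kappa(x)(\mu-\nu)(du,dx)+\int_0^t\!\int(x-\kappa(x))\,\mu(du,dx)$, where $\mu$ is the jump measure and $\nu$ its compensator. Moreover, $\mathbb E\sum_{t<t'\le u}|\Delta J_{t'}|^r\le K(u-t)$.

A3. $\mathbb E((V_u-V_t)^2\mid\mathcal F_t)\le K_t(u-t)$, where $K_t$ is $\mathcal F_t$-measurable and $\mathbb EK_t^2\le K$.

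A4. $V$ is stationary, and its strong mixing coefficients satisfy $\int_0^\infty\alpha^{\rm mix}_t\,dt\le K$.

**Assumption B.** $V_t$ has a density $f$, extended by zero to $\mathbb R$, with $(1+x^2)f(x)\le K$. Its Fourier transform $f^*$ satisfies
$$\int_{|u|>U}|f^*(u)|^2du\le KU^{-2s},\qquad U\ge1.$$

We write $\mathcal P(s,r,K)$ for the class of models satisfying A and B. No independence is imposed among $\alpha$, $V$, $W$, and $J$, and only $V$ has to be stationary or mixing.

These conditions cover the setting of TT. Their Assumption A contains A1, A3, and A4, and it requires $\mathbb E|J_u-J_t|^p\le K(u-t)$ for $p\in(\beta,2]$. Fatou's lemma along refining partitions then gives the bound in A2 for every $r\in(\beta,2)$. If $\beta<1$, take $r\in(\beta,1)$. The continuous process $J-\sum\Delta J$ then has $r$th power sums bounded in mean, so it vanishes and A2 holds. If $\beta\ge1$, A2 holds with the usual choice $\kappa(x)=x$ near zero.

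Their Assumption B2 requires $f$ and $f'$ to be bounded, $f(0+)=0$, and $f'(x)=o(x^{-2-\iota})$ for some $\iota>0$. For continuous $f$, this gives the Fourier condition with $s=1$. It also gives $f\ge f(x)/2$ on an interval of length $c\min\{x,x^2f(x)\}$ to the right of any large $x$. Since $\mathbb EV_t^2<\infty$, it follows that $x^2f(x)$ is bounded. If $f$ has finitely many discontinuities, Assumption B holds with $s=1/2$.

We now define the estimator on an interval $(0,B]$, $B\ge1$. Let $n\ge1$ be an integer, let $T\ge1$, and put
$$Z_i=\sqrt n\,(X_{(i+1)/n}-X_{i/n}),\qquad k=\lceil\sqrt n\,\rceil,\qquad N=\lfloor nT/k\rfloor .$$
For $0\le j<N$, the realized Laplace transform of block $j$ at the argument $1/B$, and the associated variance estimate, are
$$\widehat{\mathcal L}_j=\frac1k\sum_{i=jk}^{jk+k-1}\cos\big(\sqrt{2/B}\,Z_i\big),\qquad \widehat V_j=-B\log\widehat{\mathcal L}_j, \tag{2}$$
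with $\widehat V_j=\infty$ if $\widehat{\mathcal L}_j\le0$.

Let $\psi$ be a symmetric $C^2$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. With $\psi_h=h^{-1}\psi(\cdot/h)$, define
$$\widehat f_h(x)=\frac1N\sum_{j<N}\psi_h(x-\widehat V_j),\qquad 0<x\le B,\quad 0<h\le1. \tag{3}$$

Assumption A2 permits rare paths with very intense jumps. To limit their effect on the MISE, we cap the contribution of each scale. Let
$$h_*=T^{-1/(2s+1)}\vee n^{-1/(2s+4)},$$
and let $L$ be the smallest integer with $2^{-L}\le h_*$. Put $\widehat d_0=\widehat f_1$ and $\widehat d_l=\widehat f_{2^{-l}}-\widehat f_{2^{1-l}}$ for $l\ge1$. Writing $\|\cdot\|$ for the norm of $L^2(0,B)$, our estimator is
$$\widehat f=\sum_{l=0}^L\widehat d_l\,\min\Big\{1,\frac{M2^{-ls}}{\|\widehat d_l\|}\Big\}\quad\text{on }(0,B],\qquad \widehat f=0\quad\text{on }(B,\infty). \tag{4}$$
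Here $M$ is any constant at least as large as the number $M_0(s,K,\psi)$ of Section A.1.

### 2.2 Optimal Rates of Convergence

Define
$$\gamma=\Big(1-\frac r2\Big)\min\Big\{1,\frac{4s}{2s+3}\Big\}.$$

**Theorem 1.** Let $s\ge1/2$ and $r\in(0,2)$.

(a) There is a constant $C$ such that, for all $n,T\ge1$ and $1\le B\le h_*^{-\min\{1,s/2\}}$,
$$\sup_{\mathcal P(s,r,K)}\mathbb E\int_0^B(\widehat f-f)^2dx\le C\Big(T^{-\frac{2s}{2s+1}}+n^{-\frac s{s+2}}+(B/n)^{\gamma}\Big). \tag{5}$$
For $s=1$ and $B=h_*^{-1/2}$,
$$\sup_{\mathcal P(1,r,K)}\mathbb E\int_0^\infty(\widehat f-f)^2dx\le C\Big(T^{-2/3}+n^{-1/3}+n^{-11(2-r)/30}\Big). \tag{6}$$

(b) There are constants $K_0$, $n_0$, and $c>0$ such that, for all $K\ge K_0$, $n\ge n_0$, and $T\ge1$,
$$\inf_{\check f}\ \sup_{\mathcal P(s,r,K)}\mathbb E\int_0^1(\check f-f)^2dx\ge c\Big(T^{-\frac{2s}{2s+1}}+n^{-\frac s{s+2}}+n^{-\gamma}\Big). \tag{7}$$
The infimum is over all estimators based on $(X_{i/n})_{i\le nT}$. The first two terms are lower bounds already for models without price jumps.

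(c) Suppose that Assumption A holds and that $V_t$ has a density $f$. Fix $x>0$ with $f(x\pm u)=f(x\pm)+O(u)$ as $u\downarrow0$. Take $B=x\vee1$ and $h=T^{-1/4}\vee n^{-1/12}\vee n^{-(2-r)/10}$. Then, as $n,T\to\infty$,
$$\mathbb E\Big(\widehat f_h(x)-\frac{f(x-)+f(x+)}2\Big)^2=O\big(T^{-1/2}+n^{-1/6}+n^{-(2-r)/5}\big). \tag{8}$$

For fixed $B\ge1$, the restriction in (a) holds once $n$ and $T$ are large. Hence (5) and (7) give the exact order of the minimax MISE on $(0,B]$ when $K\ge K_0$.

For $r\le12/11$, the last term of (6) is at most $n^{-1/3}$. The minimax MISE on the half-line is then of order $T^{-2/3}+n^{-1/3}$, which replaces the logarithmic bounds (12) and (14) of TT. When $s=1$, the models used for these two terms of (7) satisfy TT's Assumptions A and B2 with uniform constants, so the rate is also optimal in their class. Part (c) gives a polynomial counterpart of their pointwise bound. We do not claim that (8) is optimal.

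The first term in (7) would be present even if $V$ were observed. The other two do not decrease with $T$, because they reflect a lack of identification. For every large $n$, Section A.6 constructs two continuous models in the class whose densities are at $L^2$ distance of order $n^{-s/(2s+4)}$, while the entire sequence $(X_{i/n})_{i\ge0}$ has the same law in both. As one consequence, for $s=1$ and $r\le7/6$, the rate $T^{-2/3}$ is attainable on $(0,B]$ if and only if $n$ is at least of order $T^2$.

The jump term changes form at $s=3/2$. For smaller $s$, the least favorable jumps hide a narrow feature of the density. For larger $s$, they imitate a fixed alternative density on an event of probability $n^{r/2-1}$.

The role of the order $n^{r/2-1}$ for integrated variance was established, up to a logarithm, by Jacod and Reiss (2014). Liu (2026) showed that jumps reacting to the price within a sampling interval can reproduce extra Gaussian variance exactly. Section A.7 uses this idea, with martingale jumps of the kind studied by Hobson (2016).

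## 3. CONCLUSION

Computing the realized Laplace transform locally turns the logarithmic rate for the volatility density into a polynomial one. Under Assumptions A and B, the resulting MISE is minimax on bounded intervals, and on the half-line when $s=1$ and $r\le12/11$. The lower bounds use the dependence among drift, volatility, jumps, and returns that the general model allows, so faster rates may hold in narrower models. We have not studied adaptation to $s$ or finite-sample performance.

## APPENDIX: PROOF OF THEOREM 1

The constants $C$ and $c$ do not depend on $n,T,B,h$, or the model in the class. Cell $i$ is the interval $[i/n,(i+1)/n]$, the integral over it is $\int_i$, and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{i/n})$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$ and put $\bar s=\lfloor s\rfloor+1$.

In Sections A.1–A.3, $h\in[h_*/2,1]$. The restriction on $B$ then implies
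$$B\le n\wedge T,\qquad B\le2hk,\qquad B^4\le2Th. \tag{A.1}$$
Also $n\le k^2\le4n$, $k\le n$, and $Nk\ge nT/2$.

### A.1 The Deterministic Bias

The moment conditions on $\psi$ give $|1-\psi^*(u)|\le C(|u|^{\bar s}\wedge1)$. Apply Plancherel's identity, and use Assumption B on dyadic frequency bands. This yields
$$\|\psi_h*f-f\|_2^2\le Ch^{2\bar s}\sum_{1\le2^j\le1/h}2^{2j(\bar s-s)}+Ch^{2s}\le Ch^{2s}. \tag{A.2}$$
Define $d_l$ like $\widehat d_l$, with $\psi_h*f$ in place of $\widehat f_h$. By (A.2) and $\|f\|_2^2\le K$, there is $M_0(s,K,\psi)$ such that $\|d_l\|\le M_02^{-ls}$ for all $l$.

### A.2 The Estimation Error at One Bandwidth

*Step 1: A single return.* Put
$$\rho(z)=B\big(1-\cos(\sqrt{2/B}\,z)\big),\qquad G(v)=B(1-e^{-v/B}).$$
Write $\rho(Z_i)=G(V_{i/n})+m_i+\delta_i$, where $m_i=\rho(Z_i)-\mathbb E_i\rho(Z_i)$. Let $e_i=\Gamma_i+\Lambda_i$, with
$$\Gamma_i=\sqrt{Bn}\;\mathbb E_i\!\int_i|\alpha_t|dt+\sqrt{K_{i/n}/n},\qquad \Lambda_i=B^{1-r/2}n^{r/2}\,\mathbb E_i\!\sum_{i/n<t\le (i+1)/n}\!|\Delta J_t|^r .$$
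By Assumption A, $\mathbb E\Gamma_i^2\le CB/n$ and $\mathbb E\Lambda_i\le K(B/n)^{1-r/2}$. We claim that
$$|\delta_i|\le Ce_i,\qquad \mathbb E_im_i^2\le\min\Big\{4B^2,\ Cn\!\int_i\mathbb E_iV_t^2\,dt+CBe_i\Big\}. \tag{A.3}$$

For $t$ in cell $i$, let
$$F(t,z)=B\Big(1-\cos(\sqrt{2/B}\,z)\,e^{-V_{i/n}(i+1-nt)/B}\Big).$$
Then $0\le F\le2B$, $|F_z|\le\sqrt{2B}$, $|F_{zz}|\le2$, and $F_t=-\frac n2V_{i/n}F_{zz}$. Itô's formula along $z=\sqrt n(X_{t-}-X_{i/n})$ gives
$$\begin{aligned}\delta_i={}&\mathbb E_i\int_i\Big(\sqrt n\,F_z\alpha_t+\frac n2F_{zz}(V_t-V_{i/n})\Big)dt\\&+\mathbb E_i\int_i\!\int\big(F(t,z+\sqrt n\,x)-F(t,z)-\sqrt n\,\kappa(x)F_z\big)\nu(dt,dx).\end{aligned}$$
The first term is at most $C\Gamma_i$ in absolute value. The integrand of the second is bounded by $CB^{1-r/2}n^{r/2}|x|^r$, as follows.

- For $r\le1$, it is bounded by $\min\{\sqrt{2Bn}\,|x|,2B\}$.
- For $r>1$, it is bounded by $\min\{nx^2,2\sqrt{2Bn}\,|x|\}+\sqrt{2Bn}\,|x-\kappa(x)|$. Here $|x-\kappa(x)|\le C|x|^r$ and $B\le n$.

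These bounds and the boundedness of $F$ also show that the local martingale in Itô's formula is a martingale. This proves the first claim. The same calculation for $J$ alone gives $\mathbb E_i\rho(\sqrt n(J_{(i+1)/n}-J_{i/n}))\le C\Lambda_i$.

Since $\rho(z)=2B\sin^2(z/\sqrt{2B})$, we have $\rho(z_1+z_2+z_3)^2\le C\sum_a\rho(z_a)^2$. Apply this to the three components of $Z_i$. For the Brownian component use $\rho(z)^2\le z^4$ and the Burkholder–Davis–Gundy inequality. For the other two use $\rho^2\le2B\rho$, together with $\rho(z)\le\sqrt{2B}|z|$ for the drift. This proves the second claim.

*Step 2: The kernel.* For $0<x\le B$, let $g_x(y)=\psi_h(x-G^{-1}(y))$ if $y<B$, and $g_x(y)=0$ otherwise. The support of $g_x$ lies in $G([x-h,x+h])$. On $[-1,3B]$, the functions $G'$, $1/G'$, and $G''$ are bounded uniformly in $B\ge1$. Therefore, with the norm taken in $x$,
$$|g_x^{(p)}(y)|\le Ch^{-1-p},\qquad\|g^{(p)}_\cdot(y)\|\le Ch^{-1/2-p},\qquad p=0,1,2. \tag{A.4}$$

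Let $Q_x(y,d)=g_x(y+d)-g_x(y)-g_x'(y)d$ and $\lambda_h(z)=h/(h^2+z^2)$. For $v\ge0$,
$$\|Q_\cdot(y,d)\|\le Ch^{-3/2}|d|,\qquad|Q_x(G(v),d)|\le C\frac{d^2}{h^2}\big(\lambda_h(x-v)+B^{-2}\big). \tag{A.5}$$
The first bound follows from (A.4), and so does the second if $|x-v|\le2h$. If $|x-v|>2h$, then $Q_x(G(v),d)=g_x(G(v)+d)$. This is bounded by $C/h$ and vanishes unless $|d|\ge c(|x-v|\wedge B)$, which proves the remaining case.

*Step 3: Mixing.* Let $t_1,\dots,t_p$ be equally spaced with spacing $\Delta\le1$ and $p\Delta\ge T/2$. For a complex function $w$ bounded by one, the covariance inequality for bounded mixing variables gives
$$\operatorname{Var}\Big(\frac1p\sum_aw(V_{t_a})\Big)\le\frac Cp\sum_{l\ge0}\alpha^{\rm mix}_{l\Delta}\le\frac CT. \tag{A.6}$$
Applying this to $w(v)e^{\mathrm iuv}$ and using Plancherel's identity, we get for every $\phi\in L^2(\mathbb R)$
$$\mathbb E\Big\|\frac1p\sum_aw(V_{t_a})\phi(\cdot-V_{t_a})-(wf)*\phi\Big\|_2^2\le\frac CT\|\phi\|_2^2. \tag{A.7}$$
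In particular, $f_h^\circ=(Nk)^{-1}\sum_{i<Nk}\psi_h(\cdot-V_{i/n})$ satisfies $\mathbb E\|f_h^\circ-\psi_h*f\|^2\le C/(Th)$.

*Step 4: Decomposition.* A bar with index $j$ denotes an average over block $j$. Put $v_j=V_{jk/n}$, $y_j=G(v_j)$, and $K^{(j)}=K_{jk/n}$. For $i$ in block $j$, put $D_i=G(V_{i/n})-y_j$. Then
$$\widehat Y_j:=B(1-\widehat{\mathcal L}_j)=y_j+\bar D_j+\bar m_j+\bar\delta_j .$$
The terms linear in $D_i$ cancel between $\widehat f_h$ and $f_h^\circ$, so that
$$\widehat f_h(x)-f_h^\circ(x)=\frac1N\sum_j\big[g_x(\widehat Y_j)-g_x(\widehat Y_j-\bar\delta_j)\big]+\frac1N\sum_jP_j(x), \tag{A.8}$$
where
$$P_j(x)=g_x'(y_j)\bar m_j+Q_x(y_j,\bar D_j+\bar m_j)-\frac1k\sum_{i\in\text{block }j}Q_x(y_j,D_i).$$
By (A.3) and (A.4), the first average in (A.8) has norm at most $Ch^{-3/2}N^{-1}\sum_j\bar e_j$.

Let $\sigma_j^2=\bar m_j^2+k^{-1}\sum_{i\in\text{block }j}D_i^2$. The $m_i$ are martingale differences, and $G$ is 1-Lipschitz on $\mathbb R_+$. Hence (A.3) and Assumption A3 give
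$$\mathbb E_{jk}\sigma_j^2\le\frac Ck\Big((v_j\wedge B)^2+K^{(j)}+B\,\mathbb E_{jk}\bar e_j\Big),\qquad\mathbb E\sigma_j^2\le\frac{CB}k. \tag{A.9}$$
Since $\|P_j\|\le Ch^{-3/2}\sigma_j$, orthogonality of martingale differences and (A.1) yield
$$\mathbb E\Big\|\frac1N\sum_j(P_j-\mathbb E_{jk}P_j)\Big\|^2\le\frac{CB}{Nkh^3}\le\frac C{nh^4}.$$

*Step 5: The conditional means.* We have $\mathbb E_{jk}\bar m_j=0$. By (A.5) and (A.9),
$$\Big|\frac1N\sum_j\mathbb E_{jk}P_j(x)\Big|\le\frac C{kh^2}\cdot\frac1N\sum_j\big(\lambda_h(x-v_j)+B^{-2}\big)\Big((v_j\wedge B)^2+K^{(j)}+B\,\mathbb E_{jk}\bar e_j\Big).$$
Because $B\le2hk$, the terms containing $\bar e_j$ contribute a norm of at most $Ch^{-3/2}N^{-1}\sum_j\mathbb E_{jk}\bar e_j$.

We bound the other terms without the factor $C/(kh^2)$. Those containing $B^{-2}$ have mean squared norm at most $CB^{-3}(B^2\mathbb EV_0^2+K)\le C$. It remains to consider
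$$A_1=\frac1N\sum_j(v_j\wedge B)^2\lambda_h(\cdot-v_j),\qquad A_2=\frac1N\sum_jK^{(j)}\lambda_h(\cdot-v_j).$$
By (A.7), Young's inequality, (A.1), and $\int v^4f^2\le K\,\mathbb EV_0^2$,
$$\mathbb E\|A_1\|^2\le C\int v^4f(v)^2dv+\frac{CB^4}{Th}\le C.$$

For $A_2$, put
$$A_0=\frac1N\sum_j\lambda_h(\cdot-v_j),\qquad A_3=\frac1N\sum_j(K^{(j)})^2\lambda_h(\cdot-v_j),$$
so that $A_2^2\le A_0A_3$. Let $\Omega_h=\{\|A_0-\lambda_h*f\|_2^2\le h\}$. By (A.7), $\mathbb P(\Omega_h^c)\le C/(Th^2)$. Since $\lambda_h*f\le C$, on $\Omega_h$ we have
$$\|A_2\|^2\le C\|A_3\|_1+h^{1/2}\|A_3\|_2\le\frac CN\sum_j(K^{(j)})^2,$$
and the right side has bounded mean.

Collecting the bounds, we obtain
$$\|\widehat f_h-\psi_h*f\|\le Ch^{-3/2}\Lambda_*+\Xi_h,\qquad \mathbb E(\Xi_h^21_{\Omega_h})\le C\Big(\frac1{Th}+\frac1{nh^4}+\frac B{nh^3}\Big). \tag{A.10}$$
Here $\Lambda_*=N^{-1}\sum_j(\bar\Lambda_j+\mathbb E_{jk}\bar\Lambda_j)$ does not depend on $h$, and $\mathbb E\Lambda_*\le C(B/n)^{1-r/2}$.

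### A.3 Proof of Part (a)

Put $h_l=2^{-l}$. The $l$th summand of (4) is the projection of $\widehat d_l$ onto a ball of radius $Mh_l^s$ that contains $d_l$. Its distance from $d_l$ is therefore at most $\min\{2Mh_l^s,\|\widehat d_l-d_l\|\}$.

Use (A.10) on $\Omega_{h_l}\cap\Omega_{2h_l}$ (on $\Omega_1$ if $l=0$), and use the bound $2Mh_l^s$ elsewhere. The distance is then at most $C\min\{h_l^s,h_l^{-3/2}\Lambda_*\}$ plus a variable whose $L^2(\mathbb P)$ norm is at most
$$C\Big((Th_l)^{-1/2}+n^{-1/2}h_l^{-2}+(B/n)^{1/2}h_l^{-3/2}+h_l^{s-1}T^{-1/2}\Big).$$
Since $s\ge1/2$ and $B\le1/h_*$, these norms sum over $l\le L$ to at most $Ch_*^s$. Moreover, on every path,
$$\sum_l\min\{h_l^s,h_l^{-3/2}\Lambda_*\}\le C(\Lambda_*\wedge1)^{2s/(2s+3)}.$$
By Jensen's inequality, the second moment of the right side is at most $C(B/n)^\gamma$. Together with (A.2), this proves (5).

Finally, $\int_B^\infty f^2\le KB^{-2}\mathbb P(V_0>B)\le K^2B^{-4}$. For $s=1$ and $B=h_*^{-1/2}\le n^{1/12}$, this is $O(h_*^2)$, and $(B/n)^\gamma\le n^{-11(2-r)/30}$. This proves (6).

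### A.4 Proof of Part (c)

Relations (A.3), (A.4), (A.6), (A.8), and (A.9) require only Assumption A and $B\le n$. Evaluate (A.8) at the fixed point $x$. Use $|Q_x(y,d)|\le Ch^{-3}d^2$ and the orthogonality of the terms $g_x'(y_j)\bar m_j$. This gives
$$\mathbb E|\widehat f_h(x)-f_h^\circ(x)|\le C\big(h^{-3}n^{-1/2}+h^{-2}n^{r/2-1}\big).$$
The difference is also bounded by $C/h$. By (A.6), the variance of $f_h^\circ(x)$ is at most $C/(Th^2)$. By symmetry of $\psi$, its mean is $(f(x-)+f(x+))/2+O(h)$. The mean squared error is thus
$$O\big(h^2+T^{-1}h^{-2}+h^{-4}n^{-1/2}+h^{-3}n^{r/2-1}\big),$$
and (8) follows.

### A.5 The Lower Bound: Preliminaries and the Time Span

It suffices to prove each term of (7) separately. From now on, constants do not depend on $K$, and $X_0=0$. Every model below satisfies A and B with a constant independent of $n$ and $T$, and $K_0$ is the largest of these constants. We write $\varphi_v$ for the $N(0,v)$ density.

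*A reference process.* Let $(\zeta_t)_{t\in\mathbb R}$ be a moving average of Gaussian white noise, with unit variance and a smooth kernel supported in $[0,1]$. Let $\Phi$ be the standard normal distribution function. Choose a smooth $\Psi$ with $\Psi'>0$ that equals $\Phi$ on $\Phi^{-1}([1/2,3/4])$, equals $1/4+e^z$ near $-\infty$, and equals $1-e^{-z}$ near $+\infty$.

The process $\theta_t=\Psi(\zeta_t)$ is stationary and 1-dependent, with values in $(1/4,1)$. Its density $f_0$ belongs to $C^\infty(\mathbb R)$ and equals one on $[1/2,3/4]$. Its oscillation satisfies
$$\operatorname{osc}_{[t,u]}\theta\le L_t\sqrt{u-t},\qquad L_t=1+\sup_{[t,t+1]}|\theta'|, \tag{A.11}$$
and $L_t$ has moments of all orders. Thus $\theta$ satisfies A3 even when its whole path is $\mathcal F_0$-measurable.

*Perturbations.* Let $x_j=1/2+jh$. Let $\Pi$ be smooth with support in $(0,1)$, and let $I$ be a nonempty set of indices with $[x_j,x_{j+1}]\subset[1/2,3/4]$. Consider a density
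$$f_0+\sum_{j\in I}\Pi\Big(\frac{\cdot-x_j}h\Big),\qquad\text{where }(|I|h)^{1/2}\|\Pi\|_{C^{\bar s}}\le Ch^s. \tag{A.12}$$
It satisfies Assumption B uniformly in $h$. Indeed, the sum is bounded because $s\ge1/2$. It has $L^2$ norm $O(h^s)$, and its derivative of order $\bar s$ has norm $O(h^{s-\bar s})$. Its Fourier tail is therefore at most $Ch^{2s}\min\{1,(Uh)^{-2\bar s}\}\le CU^{-2s}$.

Fix a nonzero smooth $b$ with support in $(0,1)$ and $0\le b\le1/8$, and let $c_0=1/(2\|b'\|_\infty)$. For $|e|\le c_0$, the map $y\mapsto y+eb(y)$ is a diffeomorphism of $[0,1]$. It sends the uniform law to a density $p_e(y)$ that is smooth in $(e,y)$ and equals one off the support of $b$. Differentiating $\int\phi(y+eb(y))dy$ in $e$ for test functions $\phi$ shows that
$$p_e=1-eb'+\tfrac12e^2(b^2)''+O(|e|^3)\quad\text{in }C^{\bar s}. \tag{A.13}$$

*A two-point bound.* Suppose that two models have densities $f$ and $\tilde f$ supported in $[0,1]$, and that the laws of the data satisfy $\mathbb P\ge\pi\tilde{\mathbb P}$ for some $\pi\in(0,1]$. Then every estimator satisfies
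$$\mathbb E\int_0^1(\check f-f)^2+\tilde{\mathbb E}\int_0^1(\check f-\tilde f)^2\ge\frac\pi2\|f-\tilde f\|_2^2. \tag{A.14}$$

*The term in $T$.* Let $1/(4h)=\lceil T^{1/(2s+1)}\rceil$. For $\omega\in\{0,1\}^{1/(4h)}$, put
$$f_\omega=f_0+c_0h^s\sum_j\omega_jb'\Big(\frac{\cdot-x_j}h\Big).$$
Draw $V_0$ from $f_\omega$, and redraw $V$ independently from $f_\omega$ at the times of a unit Poisson process. Let $W$ be independent of $V$, and let $\alpha=J=0$. Then A3 holds with $K_t=1$, $\alpha^{\rm mix}_t\le e^{-t}$, and (A.12) applies.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of $(V,W)$ on $[0,T]$ is at most $C(1+T)h^{2s+1}\le C$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator of $\omega$ then misses a fixed positive fraction of the coordinates in expectation, for some $\omega$. Each missed coordinate costs at least $ch^{2s+1}$ in integrated squared error. The minimax risk is thus at least $ch^{2s}\ge c'T^{-2s/(2s+1)}$.

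### A.6 The Lower Bound: Hidden Volatility Fluctuations

Let $1/(4h)=\lceil n^{1/(2s+4)}\rceil$, so that $(kh^2)^{-1}\asymp h^s$. The first model is $dX_t=\sqrt{\theta_t}\,dW_t$, with $W$ independent of $\theta$. Given $\theta$, its returns $Z_i$ are independent $N(0,\bar\theta_i)$, where $\bar\theta_i=n\int_i\theta_tdt$. We construct a second model with the same property.

*Step 1: A chain with Gaussian output.* Given the past and $R_j$, let $S_j$ be the first coordinate of a uniform point on the sphere of radius $\sqrt{R_j}$ in $\mathbb R^k$. With an independent standard normal $\varepsilon_j$, put
$$R_{j+1}=R_j-S_j^2+\varepsilon_j^2 .$$
The update resembles the Kac model with a thermostat (Bonetto, Loss, and Vaidyanathan 2014). Its role here is analogous to that of an all-pass filter (Breidt, Davis, and Trindade 2001).

If $R_j\sim\chi^2_k$, then $S_j$ and $R_j-S_j^2$ are independent, with laws $N(0,1)$ and $\chi^2_{k-1}$. So there is a stationary version indexed by $\mathbb Z$, with $R_j\sim\chi_k^2$. By induction from any starting index, $R_{j+1}$ is independent of $(S_i)_{i\le j}$, and *the $S_j$ are iid standard normal*.

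Let $\xi_j=R_j/k-1$. Then $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=2/k$, and for every $p\ge1$,
$$\mathbb E|\xi_j|^p\le C_pk^{-p/2},\qquad\mathbb E|\xi_{j+1}-\xi_j|^p\le C_pk^{-p}. \tag{A.15}$$
Given $R_j$ and the past, $\xi_{j+1}$ has mean $(1-1/k)\xi_j$ and variance at most $Ck^{-2}(1+\xi_j^2)$. For large $k$, iteration gives $\mathbb E(\xi_{j+l}^2\mid R_j)\le\xi_j^2+C/k$. Separating the conditional mean from the martingale part, we obtain
$$\mathbb E\big((\xi_{j+l}-\xi_j)^2\mid R_j\big)\le\frac lk\xi_j^2+\frac{Cl}{k^2}(1+\xi_j^2)\le\frac{Cl}n(1+k\xi_j^2). \tag{A.16}$$

Let $\tilde\xi$ be the linear interpolation of $(\xi_j)$, and let $U$ be independent and uniform on $[0,1]$. Define $\chi(t)$ as $\tilde\xi(nt-1-U)$ clipped to $[-c_0h,c_0h]$. The uniform shift makes $\chi$ stationary in continuous time. Since $kh^2$ grows like a power of $n$, (A.15) with large $p$ shows that the clipping error has second moment $O(n^{-2})$. Hence
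$$\mathbb E\chi(t)=O(n^{-1}),\qquad\mathbb E\chi(t)^2=\frac{2+o(1)}k,\qquad\mathbb E|\chi(t)|^3=O(k^{-3/2}). \tag{A.17}$$

*Step 2: The volatility and its density.* Let $a(x)=\sum_{0\le j<1/(4h)}b((x-x_j)/h)$ and $a_t=a(\theta_t)$. Number the components of the open set $\{t:a_t>0\}$ in a $\theta$-measurable way. Let $\ell(t)$ be the number of the component containing $t$, with $\ell(t)=1$ if $a_t=0$. Take independent copies of the objects in Step 1, indexed by $\ell$ and independent of $\theta$, and put
$$V_t=\theta_t+a_t\,\chi^{\ell(t)}(t).$$

The variable $\chi^{\ell(t)}(t)$ is independent of $\theta$. On each interval $[x_j,x_{j+1}]$, the map from $\theta_t$ to $V_t$ is a rescaled copy of $y\mapsto y+eb(y)$ with $e=\chi^{\ell(t)}(t)/h$. Thus $1/4<V_t<1$, and the density $f_1$ of $V_t$ has the form (A.12), with all $1/(4h)$ indices and
$$\Pi=\mathbb E\,p_{\chi(t)/h}-1=\frac{(b^2)''+o(1)}{kh^2}\quad\text{in }C^{\bar s},$$
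by (A.13) and (A.17). So Assumption B holds, and
$$\|f_1-f_0\|_2^2\asymp h^{2s}\asymp n^{-s/(s+2)}. \tag{A.18}$$

*Step 3: Assumption A4.* Given $\theta$, the law of $V$ on a time interval depends only on the path of $\theta$ on that interval. This dependence commutes with time shifts, because the $\chi^\ell$ are iid and stationary. Hence $V$ is stationary.

Let $E$ and $E'$ be events determined by $V$ before time $0$ and after time $t\ge1$, respectively. The variables $\mathbb P(E\mid\theta)$ and $\mathbb P(E'\mid\theta)$ are independent. Given $\theta$, the events are independent whenever $a_u=0$ for some $u\in[0,t]$. The events $\{a_j>0\}$, $j\in\mathbb Z$, are independent, and each has probability at most $1/4$. Therefore $\alpha_t^{\rm mix}\le4^{-t}$.

*Step 4: The price.* Take further independent standard normals $\varepsilon_i'$ and standard Brownian bridges $\mathsf b_i$. Put
$$Z_i=\sqrt{a_{i/n}}\;S_i^{\ell(i/n)}+\sqrt{\bar\theta_i-a_{i/n}}\;\varepsilon_i',$$
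noting that $\bar\theta_i-a_{i/n}\ge1/8$. By Step 1, given $\theta$, the $Z_i$ are independent $N(0,\bar\theta_i)$, exactly as in the first model.

For $t$ in cell $i$, let $A_t=n\int_{i/n}^tV_udu$ and $v_i=n\int_iV_udu$, and define
$$\sqrt n\,(X_t-X_{i/n})=\frac{A_t}{v_i}Z_i+\sqrt{v_i}\;\mathsf b_i(A_t/v_i).$$
Let $\mathcal G_i$ be generated by $\theta$, all $U^\ell$, all $R_j^\ell$ with $j\le i$, and all $S_j^\ell,\varepsilon_j',\mathsf b_j$ with $j<i$. Because of the lag in $\chi$, the path of $V$ on cell $i$ is $\mathcal G_i$-measurable. Let $(\mathcal F_t)$ be the usual augmentation of the filtration that equals $\mathcal G_i\vee\sigma(X_u:u\le t)$ for $i/n\le t<(i+1)/n$. For such $t$, we have $\mathcal F_t\subset\mathcal G_{i+1}$ up to null sets.

*Step 5: Assumption A3.* Let $i/n\le t<(i+1)/n$ and $u>t$, and omit the superscript $\ell(t)$. Since $c_0h\|a'\|_\infty\le1/2$,
$$|V_u-V_t|\le2\operatorname{osc}_{[t,u]}\theta+|\chi(u)-\chi(t)|.$$
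This is immediate if $t$ and $u$ lie in the same component. Otherwise $a_\cdot$ vanishes somewhere in $[t,u]$, and it follows from $a_t+a_u\le2\|a'\|_\infty\operatorname{osc}_{[t,u]}\theta$.

Let $D=\sum_{j=i-2}^i|\xi_{j+1}-\xi_j|$. There are two cases.

- If $nu-1-U\le i+1$, then $n(u-t)\le3$ and $|\chi(u)-\chi(t)|^2\le3nD^2(u-t)$.
- Otherwise, $n(u-t)>1$ and $|\chi(u)-\chi(t)|\le D+|\tilde\xi(nu-1-U)-\xi_{i+1}|$. The last difference is a convex combination of increments covered by (A.16), with $l\le n(u-t)$.

With (A.11), both cases give
$$\mathbb E\big((V_u-V_t)^2\mid\mathcal G_{i+1}\big)\le C\big(L_t^2+nD^2+k\xi_{i+1}^2\big)(u-t).$$
Conditioning on $\mathcal F_t$ proves A3. By (A.15), every moment of $K_t$ is bounded uniformly in $n$ and $t$.

*Step 6: The drift.* Let $q_i$ be the density of $Z_i$ given $\mathcal G_i$. It is a Gaussian convolution, hence smooth and positive. Put $H=q_i/\varphi_{v_i}$.

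Given $\mathcal G_i$, the rescaled price path on cell $i$ has density $H(Z_i)$ with respect to the law of a Gaussian martingale with bracket $A_t$. The density process is $H*\varphi_{v_i-A_t}$, evaluated at the current position. Integration by parts shows that its logarithmic derivative in space is $\mathbb E((\log H)'(Z_i)\mid\mathcal F_t)$. By the theorems of Girsanov and Lévy, $X$ has the form (1), with $J=0$, an $(\mathcal F_t)$-Brownian motion $W$, and
$$\alpha_t=\sqrt n\,V_t\,\mathbb E\big((\log H)'(Z_i)\mid\mathcal F_t\big),\qquad i/n\le t<(i+1)/n.$$
This is the drift of Föllmer (1985). For A1 it remains to show that
$$\mathbb E\big[(\log H)'(Z_i)^2\big]\le C/n. \tag{A.19}$$

Omit the superscript $\ell(i/n)$, and put $w_i=\bar\theta_i+a_{i/n}\xi_i$. Then $w_i=\mathbb E(Z_i^2\mid\mathcal G_i)\ge1/8$, and
$$(\log H)'(z)=\Big[(\log q_i)'(z)+\frac z{w_i}\Big]+z\Big(\frac1{v_i}-\frac1{w_i}\Big).$$
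At $z=Z_i$, the last term has second moment at most $C\,\mathbb E(v_i-w_i)^2$. Moreover,
$$v_i-w_i=n\!\int_i\big[(V_t-V_{i/n})-(\theta_t-\theta_{i/n})\big]dt+a_{i/n}\big(\chi(i/n)-\xi_i\big).$$
This has second moment $O(1/n)$, by Step 5, (A.11), (A.15), and the bound on the clipping error.

For the bracketed term we use the score identities for a convolution, as in Stam (1959). Given $\mathcal G_i$, the density of $S_i$ is proportional to $(1-z^2/R_i)_+^{(k-3)/2}$, with score $-(k-3)z/(R_i-z^2)$. Differentiating either factor of the convolution gives
$$\begin{aligned}\sqrt{a_{i/n}}\,(\log q_i)'(Z_i)&=-\mathbb E\Big(\frac{(k-3)S_i}{R_i-S_i^2}\,\Big|\,\mathcal G_i,Z_i\Big),\\ \sqrt{\bar\theta_i-a_{i/n}}\,(\log q_i)'(Z_i)&=-\mathbb E(\varepsilon_i'\mid\mathcal G_i,Z_i).\end{aligned}$$
Let $\tau=S_i^2/R_i$. Since $w_i=(\bar\theta_i-a_{i/n})+a_{i/n}R_i/k$, the two identities combine to give
$$w_i(\log q_i)'(Z_i)+Z_i=\sqrt{a_{i/n}}\;\mathbb E\Big(\frac{S_i(3-k\tau)}{k(1-\tau)}\,\Big|\,\mathcal G_i,Z_i\Big).$$
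The variable $\tau$ is independent of $R_i$ and has the Beta$(\frac12,\frac{k-1}2)$ law. For $k\ge8$ and $p=1,2,3$, it satisfies $\mathbb E[\tau^p(1-\tau)^{-2}]\le Ck^{-p}$. The second moment of the last display is therefore at most
$$\frac{\mathbb ER_i}{k^2}\;\mathbb E\frac{\tau(3-k\tau)^2}{(1-\tau)^2}\le\frac C{k^2}\le\frac Cn .$$
This proves (A.19).

Both models thus belong to the class and give the same law to $(X_{i/n})_{i\ge0}$. By (A.14) with $\pi=1$ and (A.18), the minimax risk is at least $cn^{-s/(s+2)}$.

### A.7 The Lower Bound: Jumps

Let $h\le1/4$ and $\pi\in(0,1]$. Put $e=c_1h^{s-1/2}$, with $c_1\le c_0\wedge1$ small. The first model has $\alpha=J=0$, $W$ independent of $\theta$, and variance
$$\tilde V_t=\theta_t+he\,b\big((\theta_t-1/2)/h\big).$$
By (A.11)–(A.13), it belongs to the class, and its density satisfies $\|\tilde f-f_0\|_2^2\asymp he^2\asymp h^{2s}$. Given $\theta$, its returns are independent $N(0,\bar\theta_i+\eta_i)$, where
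$$\eta_i=n\!\int_i(\tilde V_t-\theta_t)dt\in[0,1/8],\qquad\mathbb E\eta_i\le Ch^{s+3/2}.$$
The second model will have variance $\theta$, with jumps supplying the missing variance $\eta_i$.

*A martingale jump.* For $w\in[1/8,1]$ and $\eta\in(0,1/8]$, write $2(\varphi_{w+\eta}-\varphi_w)=D_+-D_-$ in positive and negative parts. Both parts are symmetric. The function $D_-$ is supported in an interval around zero, and $D_+$ is supported outside it. Direct calculation gives, uniformly in $w$,
$$D_-/\varphi_w\le\eta/w\le1,\qquad\int D_+=\int D_-\asymp\eta,\qquad\int y^2D_+(y)dy\le C\eta.$$

From a position $z$, move with probability $D_-(z)/\varphi_w(z)$. To move, draw $Y$ from the normalized $D_+$, and go to $\pm|Y|$ with probabilities $(1\pm z/|Y|)/2$. The displacement has mean zero, and its absolute moment of any order $p\in(0,2]$ is at most $C\eta$. By symmetry, this step changes the law $\varphi_w$ into $\varphi_w+2(\varphi_{w+\eta}-\varphi_w)$. If $\eta=0$, no move is made.

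*The second model.* The continuous martingale part of $X$ is $\int\sqrt\theta\,dW$, with $W$ independent of $\theta$. Jumps occur only on an independent $\mathcal F_0$-measurable event $E$ of probability $\pi$.

For cell $i$, draw an independent $U_i$, uniform on $(1/2,3/2)$, which the filtration reveals only when time $(i+U_i)/n$ is reached. If $E$ occurs and $U_i<1$, apply the step above to $\sqrt n(X_{t-}-X_{i/n})$ at $t=(i+U_i)/n$, with $\eta=\eta_i$ and $w=n\int_{i/n}^t\theta_udu$. Given $\theta$, $E$, and the earlier returns, the density of $Z_i$ is
$$\tfrac12\varphi_{\bar\theta_i}+\tfrac12\big[\varphi_{\bar\theta_i}+2(\varphi_{\bar\theta_i+\eta_i}-\varphi_{\bar\theta_i})\big]=\varphi_{\bar\theta_i+\eta_i}.$$
Conditionally on $E$, the data therefore have the same law as in the first model, and (A.14) applies.

The hazard rate of $U_i$ on $(1/2,1)$ is at most two. So the jump compensator has the form $\nu_t(dx)dt$, and on cell $i$,
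$$\int x\,\nu_t(dx)=0,\qquad\int|x|^p\nu_t(dx)\le Cn^{1-p/2}\eta_i1_E,\quad0<p\le2 .$$
Writing the sum of the jumps in the form required by A2 produces the drift $\alpha_t=\int\kappa(x)\nu_t(dx)$. It is zero for $r\le1$. For $r>1$, it equals $\int(\kappa(x)-x)\nu_t(dx)$, which is bounded because $|\kappa(x)-x|\le Cx^2$.

The second model thus belongs to the class whenever $\pi h^{s+3/2}\le n^{r/2-1}$. By (A.14), the minimax risk is then at least $c\pi h^{2s}$. For $s\le3/2$, take $\pi=1$ and $h=n^{-(2-r)/(2s+3)}$. For $s>3/2$, take $\pi=n^{r/2-1}$ and $h=1/4$. In both cases the risk is at least $cn^{-\gamma}$, which completes the proof of (7). $\square$
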